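\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ds}{\Delta^{snn}}

\begin{document}

\title{Graph Laplacians on Shared Nearest Neighbor graphs converging at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Shared Nearest Neighbor (SNN) graph weighs a pair of data points by the overlap of their lists of $k$ nearest neighbors. For $n$ samples from an $m$-dimensional manifold, the available pointwise estimate for its Laplacian is linear in $(k/n)^{1/m}$ and gives the rate $(\log n/n)^{1/(m+4)}$. We show that, with one more derivative on the density and the test function, the bias is quadratic and the rate is $(\log n/n)^{2/(m+6)}$. This holds for cosine, Jaccard and thresholded weights. For densities of any smoothness $1+s$, a fixed combination of $\lceil s/2\rceil$ SNN graph Laplacians converges at the rate $(\log n/n)^{s/(m+2+2s)}$, which no estimator can improve when $m\geq3$. For smooth weights we also find the leading term of the maximal error, a central limit theorem, and a necessary and sufficient condition on $k$ for consistency. Along the way we correct the constant in the continuum limit.
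\end{abstract}

\section{Introduction}

Many methods for clustering and dimension reduction replace a data set $X=\{x_1,\dots,x_n\}\subset\R^d$ by a weighted graph and work with its Laplacian. If the data are drawn from a density $p$ on an $m$-dimensional manifold $\M$, this matrix approximates a differential operator on $\M$. Both the operator and the quality of the approximation depend on how the graph is built.

In a Shared Nearest Neighbor (SNN) graph, distances serve only to determine the set $NN(x_i)\subset X\setminus\{x_i\}$ of the $k$ nearest neighbors of each point. The weight of an edge is then a function of
\[
N(x_i,x_j):=card(NN(x_i)\cap NN(x_j)).
\]
Common choices are the cosine measure $N/k$ \cite{houle}, the Jaccard index $N/(2k-N)$ \cite{levine}, and a threshold on $N$, which goes back to Jarvis and Patrick \cite{jarvis}.

Pointwise convergence is best understood for kernels with a fixed bandwidth \cite{hein,singer}. There Singer \cite{singer} obtained the rate $n^{-2/(m+6)}$, and Gin\'e and Koltchinskii \cite{gine} proved uniform and central limit theorems; see also \cite{bae}. For $k$-nearest neighbor ($k$-NN) graphs, the limit was identified in \cite{ting}. The rate $n^{-1/(m+4)}$, up to logarithms, is due to Calder and Garc\'ia Trillos \cite{calder} in the undirected case and to Gu\'erin, Nguyen and Tran \cite{guerin} in the directed case. Cheng, Tan and Wu \cite{cheng} reached $n^{-2/(m+6)}\sqrt{\log n}$ when the weights are $C^3$ functions of the pairwise distances and the $k$-NN radii. SNN weights are not of this form.

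Our starting point is the paper of Neuman \cite{neuman}, which contains the only convergence rate for SNN graph Laplacians that we know of. Put $h:=(k/n)^{1/m}$. For cosine weights, $p\in C^2$, $f\in C^3$ and $h\leq t\leq1/h$, Theorem 3.1 there states that the graph Laplacian of $f$ is within $Ct$ of a constant multiple of
\begin{equation}\label{limit}
\Ds f:=-\frac1{2p}div(p^{1-2/m}\nabla f)=-\frac{p^{-2/m}}2\Big(\Delta f+\Big(1-\frac2m\Big)\nabla\log p\cdot\nabla f\Big)
\end{equation}
at all sample points, except with probability $Cn\exp(-ct^2h^2k)$. The best resulting rate is $(\log n/n)^{1/(m+4)}$. We improve this theorem in three ways.
\begin{enumerate}
\item We replace the bias $h$ by $h^2$ when $p\in C^3$ and $f\in C^4$, for all the weights above. Combining several values of $k$ replaces it by any power $h^s$ that the smoothness allows. For smooth data the exponent of $n$ in the rate then comes arbitrarily close to $-1/2$ in every dimension, although only neighbor ranks are used (Theorem \ref{thm:upper}).
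\item For smooth weights we determine the maximal error to leading order, throughout the range $\log n\ll k\ll n$ (Theorem \ref{thm:exact}).
\item For $m\geq3$ we show that our rates are minimax optimal, including the logarithm (Theorem \ref{thm:lower}).
\end{enumerate}
The multiple of $\Ds$ given in \cite{neuman} needs a correction, which we explain in Section \ref{sec:rami}. Our proofs do not use the results of that paper.

Several ideas we use are borrowed. Cancelling the bias of nearest neighbor estimators with signed weights is a form of Richardson extrapolation, used for other problems in \cite{samworth,moon,berrett}. Our linearization is in the spirit of Bahadur's representation of quantiles \cite{bahadur}. The maximum of the linear term is found as in the law of the logarithm for density estimators \cite{stute,guillou}, and the lower bound uses Fano's method \cite{tsybakov}. The main new step is to show that the population SNN operator is a smooth, even function of a signed length scale. This is so even though its kernel is not smooth.

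\medskip
\noindent{\it Outline.} Section \ref{sec:setup} fixes notation and constructs the graphs. Section \ref{sec:main} states the theorems, discusses their consequences and collects tools from geometry and probability. The proofs are in Section \ref{sec:proof}, except for two longer computations that are placed in the Appendix.

\section{Set-up}\label{sec:setup}

\subsection{Preliminary}

{\it Basic manifold set-up.} Throughout, $\M\subset\R^d$ is a smooth, compact, connected submanifold without boundary, of dimension $m\geq2$. The points $x_1,\dots,x_n$ are independent with law $\mu$, which has a density $p\geq p_{min}>0$ with respect to Riemannian volume. We write $\Delta=div\,\nabla$.

\medskip
\noindent{\it Basic analytic set-up.} For $\beta>0$, let $\Lambda^\beta$ be the space of functions on $\M$ whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. Its norm $\|\cdot\|_\beta$ is taken in a fixed finite atlas. For integer $\beta$ we have $C^\beta(\M)\subset\Lambda^\beta$.

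\medskip
\noindent{\it Basic notation agreement.} Let $\alpha$ be the volume of the unit ball of $\R^m$, and set
\[
h:=(k/n)^{1/m},\qquad \ve(x):=h\,(\alpha p(x))^{-1/m}.
\]
For $y\in\R^m$, let $B_y$ be the closed unit ball centered at $y$. With $\theta$ uniform on the unit sphere, put
\[
\omega_0(y):=|B_0\cap B_y|/\alpha,\qquad \chi(y):=\PP(\theta_1\geq|y|/2).
\]
The function $\omega_0$ is radial and Lipschitz. It vanishes for $|y|\geq2$ and has a negative radial derivative for $|y|<2$. For $y\neq0$, $\chi(y)$ is the fraction of $\partial B_y$ that lies in $B_0$. Since $m\geq2$, the distribution function of $\theta_1$ is $1/2$-H\"older, and hence so is $\chi$.

Constants $C,c>0$, and those in $O(\cdot)$, may depend on $\M$, the weight profile, the smoothness index, $p_{min}$ and the norms of $p$ and $f$. They never depend on $n$, $k$ or the base point. We write $a\ll b$ for $a/b\to0$, and $\nu(\phi)$ for $\int\phi\,d\nu$.

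\subsection{SNN graph and SNN graph Laplacian}

\begin{definition}
A weight profile is a nondecreasing function $\Phi:[0,1]\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$, for which there is a finite set $\Theta\subset(0,1)$ such that $\Phi$ agrees with a function in $C^\infty(\R)$ on each component of $[0,1]\setminus\Theta$. It is smooth if $\Theta=\emptyset$.
\end{definition}

The cosine profile $\Phi(t)=t$ and the Jaccard profile $\Phi(t)=t/(2-t)$ are smooth. Thresholds $1_{[t_0,1]}$ with $0<t_0<1$, and their products with these two, are also profiles. With the normalization of \cite{neuman}, the SNN graph Laplacian is
\begin{equation}\label{def:L}
\LL_kf(x_i):=\frac{(\alpha n/k)^{1+2/m}}{2^{m+2}n}\sum_{j=1}^n\Phi\Big(\frac{N(x_i,x_j)}k\Big)(f(x_i)-f(x_j)).
\end{equation}

\begin{definition}
For an integer $q\geq1$, set $\LL_k^{[q]}:=\sum_{j=1}^qa_j\LL_{jk}$, where $a_1,\dots,a_q$ solve the Vandermonde system
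\begin{equation}\label{vander}
\sum_{j=1}^qa_j=1,\qquad\sum_{j=1}^qa_jj^{2l/m}=0\quad(1\leq l<q).
\end{equation}
\end{definition}

Thus $\LL^{[1]}_k=\LL_k$. For $q\geq2$, $\LL_k^{[q]}$ is the Laplacian of an undirected graph with signed weights.

\section{Main result}\label{sec:main}

The limit of \eqref{def:L} is $\kappa\Ds$, where
\[
\kappa:=2^{-m-2}\int_{\R^m}\Phi(\omega_0(y))\,y_1^2\,dy>0.
\]

\begin{assumption}\label{ass}
For some $s>0$ we have $p\in\Lambda^{1+s}$, and $h$ is below a sufficiently small constant depending on $\M,\Phi,s,p_{min}$ and $\|p\|_{1+s}$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $\Phi$ be any weight profile, let Assumption \ref{ass} hold, and put $q=\lceil s/2\rceil$. For $f\in\Lambda^{2+s}$ and $0<t\leq1/h$,
\begin{equation}\label{upper}
\PP\Big(\max_{1\leq i\leq n}|\LL_k^{[q]}f(x_i)-\kappa\Ds f(x_i)|>C\|f\|_{2+s}(h^s+t)\Big)\leq Cn\exp(-ct^2h^2k),
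\end{equation}
where $C,c$ depend only on $\M,\Phi,s,p_{min}$ and $\|p\|_{1+s}$. In particular, for $s\leq2$ this holds for $\LL_k$ itself.
\end{theorem}

For a smooth profile we can describe the error exactly. Define the vector field
\begin{equation}\label{def:Psi}
\Psi(u):=\Phi(\omega_0(u))\,u+\frac1\alpha\int_{B_u}\Phi'(\omega_0(y))\big(1_{B_0}(u)-\chi(y)\big)\,y\,dy,\qquad u\in\R^m,
\end{equation}
and, with $\Psi_1$ its first component,
\[
\sigma_f(x):=2^{-m-2}\alpha^{1/2+1/m}\|\Psi_1\|_{L^2(\R^m)}\,p(x)^{-1/m}|\nabla f(x)|.
\]

\begin{remark}\label{rem:Psi}
The field $\Psi$ commutes with orthogonal maps and vanishes for $|u|\geq3$. It is uniformly continuous on each side of the unit sphere. At $|u|=1$ its radial component has a jump of size $\alpha^{-1}\int_{B_u}\Phi'(\omega_0(y))\,u\cdot y\,dy$. This is positive, because $u\cdot y>0$ in the interior of $B_u$ and $\omega_0$ takes every value of $(0,1)$ there. Hence $\sigma_f(x)>0$ whenever $\nabla f(x)\neq0$.
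\end{remark}

\begin{theorem}\label{thm:exact}
Let $\Phi$ be smooth and $p\in C^3(\M)$. There is a linear differential operator $\RR$ of order four, given by \eqref{def:R}, with continuous coefficients and with principal part a negative multiple of $p^{-4/m}\Delta^2$, such that the following holds. Let $f\in C^4(\M)$ and $\log n\ll k\ll n$, and put $\gamma_n:=\sqrt{2\log(n/k)/(kh^2)}$. Then
\begin{equation}\label{exact}
\max_{1\leq i\leq n}|\LL_kf(x_i)-\kappa\Ds f(x_i)|=\max_{x\in\M}\big\{h^2|\RR f(x)|+\gamma_n\sigma_f(x)\big\}+o_\PP(h^2+\gamma_n).
\end{equation}
If in addition $kh^6=O(1)$, then for each $x\in\M$, conditionally on $x_1=x$,
\begin{equation}\label{clt}
h\sqrt k\,\big(\LL_kf(x)-\kappa\Ds f(x)-h^2\RR f(x)\big)\longrightarrow\mathcal N(0,\sigma_f(x)^2)\quad\text{in law}.
\end{equation}
\end{theorem}

In the last theorem we write $\Ds_p$ to display the density, and
\[
r_n(s):=(\log n/n)^{s/(m+2+2s)}.
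\]

\begin{theorem}\label{thm:lower}
Let $m\geq3$, $s>0$, and let $f\in C^2(\M)$ be nonconstant. Fix a smooth positive density $p_0$, and let $\mathcal P$ be the set of densities with $p\geq p_0/2$ and $\|p-p_0\|_{1+s}\leq1$. There is $c>0$ such that, for large $n$,
\[
\inf_Y\ \sup_{p\in\mathcal P}\ \PP_p\Big(\max_{1\leq i\leq n}|Y_i-\Ds_pf(x_i)|\geq c\,r_n(s)\Big)\geq\frac12.
\]
The infimum is over all measurable $\R^n$-valued functions $Y$ of the sample. They may depend on $\M$, $f$ and $p_0$.
\end{theorem}

\subsection{Ramifications of the theorems}\label{sec:rami}

{\it Rates.} In \eqref{upper}, choose $h\asymp(\log n/n)^{1/(m+2+2s)}$ and let $t$ be a large multiple of $h^s$. The maximal error is then $O(r_n(s))$ with probability at least $1-n^{-2}$, uniformly over $\mathcal P$. By Theorem \ref{thm:lower}, $\kappa^{-1}\LL_k^{[q]}f$ is minimax optimal for every $s>0$ when $m\geq3$. In particular, a single SNN graph attains
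\[
r_n(2)=(\log n/n)^{2/(m+6)}\qquad\text{at}\qquad k\asymp n^{6/(m+6)}(\log n)^{m/(m+6)}.
\]
For $m=2$ the operator \eqref{limit} does not involve $\nabla p$, and we make no minimax claim.

\medskip
\noindent{\it Sharpness for a fixed density.} Work under the hypotheses of Theorem \ref{thm:exact}, with any $m\geq2$ and $f$ nonconstant. By \eqref{exact} and Remark \ref{rem:Psi}, the maximal error tends to zero in probability if and only if $\gamma_n\to0$, that is, if and only if
\[
k\gg n^{2/(m+2)}(\log n)^{m/(m+2)}.
\]
Suppose also that $\RR f\not\equiv0$, which excludes only a proper closed subspace of $C^4(\M)$. Then the error is of exact order $h^2+\gamma_n$, and this is at least $c\,r_n(2)$. So no choice of $k$ in this range, and no further smoothness, lets a single graph beat $r_n(2)$.

\medskip
\noindent{\it The constant.} The function $\omega_0/\alpha$ is the density of the sum of two independent uniform points of $B_0$. For cosine weights this gives
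\[
\kappa=\frac{\alpha}{2^{m+1}(m+2)},
\]
while \cite[Theorem 3.1]{neuman} has $1/(m+2)$ for the same operator \eqref{def:L}. The two differ, since $\alpha\leq2^m$. The proof in \cite{neuman} treats the normalized overlap of two neighborhoods as constant up to $O(h^2)$ on its support, whereas it is close to $\omega_0$, which decreases from $1$ to $0$. With the constant corrected, that theorem is the case $s=1$, $\Phi(t)=t$ of Theorem \ref{thm:upper}. Its conclusion that SNN and $k$-NN graphs have the same limit, up to a factor, therefore stands, and it extends to every profile.

\subsection{Outline of the proof}

We magnify the manifold by $1/\ve(x)$ around a sample point $x$. The Laplacian at $x$ becomes a functional of a local empirical measure. This functional is stable with respect to the discrepancy over intersections of two balls. One estimate therefore replaces the sample by $p$, and $p$ by its Taylor polynomial. For the polynomial model the length scale can be given either sign, and the functional is smooth and odd in it. After division by the length scale only even powers remain, and \eqref{vander} removes them.

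\subsubsection{Local Riemannian geometry}

Fix $x\in\M$ and an orthonormal frame identifying $T_x\M$ with $\R^m$. Let $J_x$ be the Jacobian of $\exp_x$, and write $\tilde f=f\circ\exp_x$. Let $U\subset W$ be the open balls of $\R^m$ with center $0$ and radii $3$ and $6$. For a small real number $e$ of either sign, put
\[
E_e(u):=\frac{\exp_x(eu)-x}e\in\R^d,\qquad D_e(y,z):=|E_e(y)-E_e(z)|.
\]
The map $E_e$ extends smoothly to $e=0$, where it is the linear isometry onto $T_x\M$, and $\partial_eE_e|_{e=0}$ is normal to $T_x\M$. Hence, uniformly on $W$ and for $|\theta|=1$, $t>0$,
\begin{equation}\label{geom}
D_e(y,z)^2=|y-z|^2+O(e^2),\quad\partial_tD_e(y,y+t\theta)=1+O(e),\quad J_x(eu)=1+O(e^2).
\end{equation}
For small $e>0$, the map $u\mapsto\exp_x(eu)$ is injective on $W$, and its image contains all points of $\M$ within Euclidean distance $5e$ of $x$.

Let $K(y,r):=\{z\in W:D_e(y,z)\leq r\}$. For $y\in\overline U$ and $r\leq2$, \eqref{geom} shows that this set is star-shaped about $y$, with radial function $r(1+O(e))$, and that the level sets of $D_e(y,\cdot)$ are null. Call a measure $\nu$ on $W$ {\it nearly flat} if it has density $(1+O(e))/\alpha$. For such a measure, let $K_y^\nu$ be the unique set $K(y,r)$ of mass one. Its radius is $1+O(e)$. Define
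\[
\omega^\nu(y):=\nu(K^\nu_0\cap K^\nu_y)=\omega_0(y)+O(e),\qquad T(\nu,g):=\int_U\Phi(\omega^\nu)\,g\,d\nu.
\]

\subsubsection{A measure concentration result}\label{sec:conc}

Fix $i$, condition on $x_i=x$, and take $e=\ve:=\ve(x)$. Write the other sample points lying in $\exp_x(\ve W)$ as $x_j=\exp_x(\ve u_j)$ with $u_j\in W$. Define measures on $W$ by
\[
\hat\nu:=\frac1k\sum_{j\neq i}\delta_{u_j},\qquad d\nu:=\frac{\tilde p(\ve u)J_x(\ve u)}{\alpha p(x)}\,du,\qquad\xi:=\hat\nu-\nu.
\]
Then $\nu$ is nearly flat, and $\PP(u_j\in S)=(k/n)\nu(S)$ for $S\subset W$.

Let $\cA$ consist of the intersections of two sets $K(y,r)$, and the intersections of two closed balls of $\R^m$ with $W$. The sets $K(y,r)$ are preimages of balls of $\R^d$, so the VC dimension of $\cA$ is bounded in terms of $d$.

We use two standard inequalities. Bernstein's inequality says that a sum of independent centered variables, bounded by $b$ and of total variance at most $v$, exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2v+b\lambda))$. The VC inequality \cite[Theorems 2.6.4 and 2.14.9]{vdv} says that the empirical law of $M$ i.i.d.\ points deviates from the true law by more than $\lambda$, on some set of a VC class, with probability at most $C\exp(-M\lambda^2)$. Here $C$ depends only on the VC dimension.

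\begin{lemma}\label{lem:conc}
Let $S\subset W$ be a Borel set with $\nu(S)\leq v$, and let $|\phi|\leq1$ be a Borel function. Both may depend on $x$. For $0<\lambda\leq v$ and $0<\delta\leq1$,
\[
\PP\Big(\sup_{K\in\cA}|\xi(K\cap S)|>\lambda\Big)\leq C\exp(-ck\lambda^2/v),\qquad\PP(|\xi(\phi)|>\delta)\leq C\exp(-ck\delta^2).
\]
\end{lemma}

\begin{proof}
We may assume that $k\lambda^2/v$ exceeds a large constant, so that $\nu(S)/n\leq\lambda/4$. The count $M=k\hat\nu(S)$ is binomial with mean $k\nu(S)(1-1/n)$. By Bernstein's inequality, $|M/k-\nu(S)|\leq\lambda/2$ outside an event of the allowed probability, and then $M\leq2kv$. Given $M$, the points in $S$ are i.i.d.\ with law $\pi=\nu(\cdot\cap S)/\nu(S)$. If $\pi_M$ is their empirical law, then
\[
|\xi(K\cap S)|\leq(M/k)|\pi_M(K)-\pi(K)|+\lambda/2,
\]
and the VC inequality gives the first claim. The second follows from Bernstein's inequality, since $\xi(\phi)$ has mean $O(1/n)$ and variance $O(1/k)$.
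\end{proof}

\section{Main proof}\label{sec:proof}

We keep the notation of Section \ref{sec:conc}. Let $\Omega$ be the event that the $k$-th nearest neighbor of $x_j$ is within distance $1.1\,\ve(x_j)$ of it, for every $j$. A ball of that radius has $\mu$-mass $1.1^m(1+O(h))k/n$. So Chernoff's bound gives
\begin{equation}\label{Omega}
\PP(\Omega^c)\leq n\exp(-ck),
\end{equation}
also conditionally on the position of one sample point. On $\Omega$, ties among nearest neighbors have probability zero, and we discard them.

On $\Omega$, if $N(x,x_j)>0$ then $|x-x_j|\leq1.1(\ve+\ve(x_j))=O(h)$. Hence $\ve(x_j)=(1+O(h))\ve$ and $u_j\in U$. For $y=0$ or $y=u_j\in U$, the closed $k$-NN ball of the corresponding sample point lies within $5\ve$ of $x$. In our coordinates it is a set $\hat K_y=K(y,r)$ with $r\leq2$. Put $\hat\omega(u_j):=N(x,x_j)/k$. Only the points $x$ and $x_j$ can be miscounted by $\hat\nu$, and so
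\begin{equation}\label{counts}
|\hat\nu(\hat K_y)-1|\leq1/k,\qquad|\hat\omega(u_j)-\hat\nu(\hat K_0\cap\hat K_{u_j})|\leq1/k.
\end{equation}
With $g(u):=(f(x)-\tilde f(\ve u))/\ve$ and $A(x):=2^{-m-2}\alpha\,p(x)^{-2/m}$, definition \eqref{def:L} becomes
\begin{equation}\label{local}
\LL_kf(x)=\frac{A(x)}{\ve}\,\hat T,\qquad\hat T:=\int_U\Phi(\hat\omega)\,g\,d\hat\nu.
\end{equation}
The next lemma rests on the fact that a $k$-NN ball is determined by its center and its mass.

\begin{lemma}\label{lem:stab}
Let $\nu'$ be nearly flat, and let $\nu''$ be a finite measure with $|\nu''(K)-\nu'(K)|\leq\delta$ for all $K\in\cA$. Let $y\in U$, and let $K''_0=K(0,r_0)$ and $K''_y=K(y,r_1)$ have $\nu''$-mass within $\delta$ of one. Then
\[
\nu'(K''_z\triangle K_z^{\nu'})\leq2\delta\quad(z=0,y),\qquad|\nu''(K''_0\cap K''_y)-\omega^{\nu'}(y)|\leq5\delta.
\]
\end{lemma}

\begin{proof}
The sets $K''_z$ and $K^{\nu'}_z$ are nested, so their symmetric difference has mass $|\nu'(K''_z)-1|\leq2\delta$. For the second bound, changing the measure costs $\delta$, and changing each of the two sets costs $2\delta$.
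\end{proof}

We now introduce the polynomial model. Let $P,Q$ be polynomials on $\R^m$ with $P(0)=1$, whose degrees and coefficients obey a fixed bound. For small real $e$, put
\[
d\nu_e:=\frac{P(eu)J_x(eu)}\alpha\,du,\quad g_e(u):=\frac{Q(0)-Q(eu)}e,\quad\omega_e:=\omega^{\nu_e},\quad F(e):=T(\nu_e,g_e).
\]
Here the balls are taken with respect to $D_e$, and $g_e$ is a polynomial in $(e,u)$. At $e=0$ the notation $\omega_e$ agrees with the earlier $\omega_0$.

\begin{proposition}\label{prop:model}
There is $e_0>0$, independent of $x$, the frame, $P$ and $Q$, such that the following hold for $|e|\leq e_0$.
\begin{enumerate}
\item[(a)] $F$ is jointly $C^\infty$ in $e$, $x$, the frame and the coefficients of $P,Q$. It is odd in $e$.
\item[(b)] The set $\{y\in U:dist(\omega_e(y),\Theta)\leq\delta\}$ has volume at most $C\delta$, for all $\delta>0$.
\item[(c)] $F'(0)=-2^{m+1}\alpha^{-1}\kappa\,\big(\Delta Q(0)+(1-2/m)\nabla P(0)\cdot\nabla Q(0)\big)$.
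\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:model}. By compactness, each derivative of $F$ is bounded uniformly in all the parameters. If $P$ and $Q$ are Taylor polynomials of $\tilde p/p(x)$ and $\tilde f$, of orders at least one and two, then (c) and \eqref{limit} give
\begin{equation}\label{first}
A(x)F'(0)=\kappa\Ds f(x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Normalize $\|f\|_{2+s}=1$ and put $\delta=th\leq1$. We may assume $k\delta^2\geq1$, so that $1/k\leq\delta$. Condition on $x_i=x$. Let $P,Q$ be the Taylor polynomials at $0$ of $\tilde p/p(x)$ and $\tilde f$, of orders $\lceil s\rceil$ and $\lceil s\rceil+1$. On $W$, the densities of $\nu$ and $\nu_\ve$ differ by $O(h^{1+s})$, and so do the bounded functions $g$ and $g_\ve$. Put
\[
\delta':=\delta+Ch^{1+s},\qquad S:=\{y\in U:dist(\omega_\ve(y),\Theta)\leq6\delta'\}.
\]
By Lemma \ref{lem:conc}, outside an event of probability $C\exp(-ck\delta^2)$,
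\[
\sup_{K\in\cA}|\xi(K)|\leq\delta,\qquad|\xi(S)|\leq\delta,\qquad|\xi(1_U\Phi(\omega_\ve)g)|\leq C\delta.
\]
Assume these bounds and $\Omega$. Then $\hat\nu$ and $\nu_\ve$ differ by at most $\delta'$ on $\cA$. Lemma \ref{lem:stab} and \eqref{counts} give $|\hat\omega-\omega_\ve|\leq6\delta'$ at each $u_j\in U$. At these points, therefore,
\[
|\Phi(\hat\omega)-\Phi(\omega_\ve)|\leq C(\delta'+1_S).
\]
Moreover $\hat\nu(W)\leq C$, and $\hat\nu(S)\leq C\delta'$ by Proposition \ref{prop:model}(b). It follows that
\[
|\hat T-F(\ve)|\leq\int_U|\Phi(\hat\omega)-\Phi(\omega_\ve)||g|\,d\hat\nu+|\xi(1_U\Phi(\omega_\ve)g)|+Ch^{1+s}\leq C\delta'.
\]
Repeat this with $jk$ in place of $k$, for $j\leq q$. The length scale becomes $\ve_j=j^{1/m}\ve$, while $F$ stays the same. By \eqref{local},
\[
\LL_{jk}f(x)=A(x)F(\ve_j)/\ve_j+O(h^s+t).
\]
Since $F$ is smooth and odd, $F(e)/e=F'(0)+\sum_{1\leq l<q}b_le^{2l}+O(e^{2q})$ for some coefficients $b_l$. Now \eqref{vander}, \eqref{first} and $2q\geq s$ give
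\[
\LL_k^{[q]}f(x)=\kappa\Ds f(x)+O(h^s+t).
\]
A union bound over $i$ and $j$, together with \eqref{Omega}, finishes the proof.
\end{proof}

For Theorem \ref{thm:exact} we need the leading terms of both the bias and the fluctuation. Let $\Phi$ be smooth, $p\in C^3$ and $f\in C^4$. Take Taylor polynomials $P,Q$ of orders three and four, and define
\begin{equation}\label{def:R}
\RR f(x):=\tfrac16A(x)(\alpha p(x))^{-2/m}F'''(0).
\end{equation}
This expression is linear in $Q$ and does not depend on the frame. By Proposition \ref{prop:model}(a), it is a differential operator with continuous coefficients. If $Q$ is homogeneous of degree four, then $g_e=-e^3Q$, and rotation invariance gives
\[
\frac{F'''(0)}6=-\frac1\alpha\int\Phi(\omega_0)\,Q\,dy=-\frac{\Delta^2Q}{24\alpha}\int\Phi(\omega_0)\,y_1^4\,dy.
\]
So the principal part of $\RR$ is as claimed.

The densities of $\nu$ and $\nu_\ve$ now differ by $o(h^3)$, uniformly in $x$, and so do $g$ and $g_\ve$. Lemma \ref{lem:stab} gives $T(\nu,g)=F(\ve)+o(h^3)$. Hence, uniformly in $x$,
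\begin{equation}\label{bias}
A(x)T(\nu,g)/\ve=\kappa\Ds f(x)+h^2\RR f(x)+o(h^2).
\end{equation}
The fluctuation is given by the next lemma, which is proved in Appendix \ref{app:lin}.

\begin{lemma}\label{lem:lin}
Let $k^{-1/2}\leq\delta\leq c$ and $\eta:=h+\delta$. Conditionally on $x_i=x$, there is an event of probability at most $C\eta^{-1}\exp(-ck\delta^2)$ outside of which, on $\Omega$,
\[
\hat T-T(\nu,g)=-\xi(\nabla f(x)\cdot\Psi)+O\big(\delta\,\eta^{1/(2m+2)}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For $x\in\M$, define $\psi_x:\M\to\R$ by
\[
\psi_x(\exp_x(\ve(x)u)):=-A(x)(\alpha p(x))^{1/m}\,\nabla f(x)\cdot\Psi(u)\qquad(u\in W),
\]
and $\psi_x=0$ elsewhere. Put $Z(x):=k^{-1}\big(\sum_{j\leq n}\psi_x(x_j)-n\mu(\psi_x)\big)$. Uniformly in $x$,
\begin{equation}\label{moments}
|\psi_x|\leq C,\qquad\mu(\psi_x\neq0)\leq Ck/n,\qquad(n/k)\mu(\psi_x^2)=\sigma_f(x)^2+o(1).
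\end{equation}
Note that $\psi_x(x)=0$. Whenever $\Omega$ and the conclusion of Lemma \ref{lem:lin} hold, \eqref{local} and \eqref{bias} therefore give
\begin{equation}\label{expansion}
\LL_kf(x_i)-\kappa\Ds f(x_i)=h^2\RR f(x_i)+\frac{Z(x_i)}h+o(h^2)+O\Big(\frac\delta h\,\eta^{1/(2m+2)}\Big).
\end{equation}

{\it The central limit theorem.} Let $\eta_0=h+k^{-1/2}$ and $\delta=k^{-1/2}\log(1/\eta_0)$. Then $\eta_0\leq\eta\leq\eta_0\log(1/\eta_0)$. So \eqref{expansion} holds for $i=1$ with conditional probability tending to one. If $kh^6=O(1)$, both remainders are $o(1/(h\sqrt k))$. By \eqref{moments} and Lindeberg's theorem, $\sqrt kZ(x)\to\mathcal N(0,\sigma_f(x)^2)$. This proves \eqref{clt}.

\smallskip
{\it Reduction to a net.} From now on let $\delta=C_1\sqrt{\log n/k}$ with $C_1$ large. Then $\delta\to0$, and \eqref{expansion} holds for all $i$ with probability tending to one. It is enough to prove \eqref{exact} along a subsequence of any given subsequence.

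If $k\geq n^{7/(m+7)}$, then $\delta/h$ and $\gamma_n$ are $o(h^2)$. Also $\max_i|Z(x_i)|=O_\PP(\delta)$ by Lemma \ref{lem:conc}. Since the sample becomes dense in $\M$, \eqref{exact} follows. We may thus assume $k<n^{7/(m+7)}$. Then $\ell:=\log(n/k)\asymp\log n$ and $\gamma_n\asymp\delta/h$.

Choose $\rho\to0$ with $\rho\geq1/\log n$ and $k\rho^m\gg\log n$. Let $\mathcal Z$ be a maximal $\rho h$-separated subset of $\M$ for the geodesic distance. It has at most $C\rho^{-m}\exp(\ell)\leq n$ points. Each $x_i$ is within $\rho h$ of $\mathcal Z$. With probability at least $1-n\exp(-ck\rho^m)$, each $z\in\mathcal Z$ is within $\rho h$ of the sample.

If $x$ and $z$ are within $\rho h$, then in suitable frames the rescaled coordinates around them differ by $O(\rho)$. By Remark \ref{rem:Psi}, $(n/k)\mu((\psi_x-\psi_z)^2)=o(1)$ uniformly over such pairs. Condition on $x_i$ and apply Bernstein's inequality; the term $j=i$ contributes only $O(1/k)$. For fixed $\epsilon>0$, large $n$ and $z\in\mathcal Z$ within $\rho h$ of $x_i$, this gives
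\[
\PP\big(|Z(x_i)-Z(z)|>\epsilon\delta\mid x_i\big)\leq n^{-3}.
\]
After a union bound, it remains to prove \eqref{exact} with $\max_{z\in\mathcal Z}|h^2\RR f(z)+Z(z)/h|$ on the left.

\smallskip
{\it Upper bound.} Fix $0<\epsilon<1$. By Bernstein's inequality and \eqref{moments}, for large $n$,
\[
\PP\big(|Z(z)|/h>(\sigma_f(z)+\epsilon)\gamma_n\big)\leq2\exp\Big(-\ell\,\frac{(\sigma_f(z)+\epsilon)^2}{\sigma_f(z)^2+o(1)}\Big)\leq2\exp(-(1+c\epsilon^2)\ell).
\]
The sum of these probabilities over $\mathcal Z$ tends to zero.

\smallskip
{\it Lower bound.} Along a subsequence, maximizers on the right of \eqref{exact} converge to a point $x^*$. By continuity, $x^*$ attains the maximum up to $o(h^2+\gamma_n)$. Replacing $f$ by $-f$ if needed, assume $\RR f(x^*)\geq0$. Put $\sigma=\sigma_f(x^*)$. If $\sigma=0$, it suffices to apply the last display at the net point closest to $x^*$.

Suppose $\sigma>0$. Within distance $1/\ell$ of $x^*$, choose at least $c\,\ell^{-m}\exp(\ell)$ net points $z$ for which the functions $\psi_z$ have disjoint supports. Extend the sample to an infinite i.i.d.\ sequence, and let $n'$ be an independent Poisson variable with mean $n$. The variables
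\[
Z'(z):=\frac1k\Big(\sum_{j\leq n'}\psi_z(x_j)-n\mu(\psi_z)\Big)
\]
at the chosen points are independent. Since $\ell/k\to0$, for each real $\lambda$ we have, uniformly over these points,
\[
\frac1\ell\log\mathbb E\exp\big(\lambda\sqrt{k\ell}\,Z'(z)\big)=\frac n\ell\,\mu\Big(\exp\big(\lambda\sqrt{\ell/k}\,\psi_z\big)-1-\lambda\sqrt{\ell/k}\,\psi_z\Big)\longrightarrow\frac{\lambda^2\sigma^2}2.
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dembo}, such a limit implies
\[
\ell^{-1}\log\PP\big(\sqrt{k/\ell}\,Z'(z)>y\big)\to-y^2/(2\sigma^2)\qquad(y>0).
\]
This holds along any sequence of chosen points, and hence uniformly. So for large $n$, each event $\{Z'(z)/h>(1-\epsilon)\sigma\gamma_n\}$ has probability at least $\exp(-(1-\epsilon)\ell)$. By independence, at least one of them occurs with probability tending to one.

Finally, $|n'-n|\leq\sqrt{n\ell}$ with probability tending to one. Given such an $n'$, the difference $Z'(z)-Z(z)$ is a sum of independent terms of size $O(1/k)$. It has mean $O(\sqrt{\ell/n})=o(\delta)$ and variance $o(1/k)$. Bernstein's inequality gives $\max_z|Z'(z)-Z(z)|=o_\PP(\delta)$. As $\epsilon$ is arbitrary, \eqref{exact} follows.
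\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $b=(\log n/n)^{1/(m+2+2s)}$. In an open set where $|\nabla f|\geq c$, choose $M\asymp b^{-m}$ disjoint geodesic balls of radius $b$, with centers $z_l$. Let $v_l$ be the unit vector in the direction of $\nabla f(z_l)$. Let $\zeta$ be smooth, radial, supported in the open unit ball and equal to one for $|u|\leq1/2$. Define $p_l=p_0+c_0b^{1+s}\phi_l$, where $\phi_l$ vanishes outside the $l$-th ball and
\[
\phi_l(\exp_{z_l}(bu)):=\zeta(u)\,(u\cdot v_l)/J_{z_l}(bu)\qquad(|u|<1).
\]
The function $\phi_l$ has integral zero, and $\|b^{1+s}\phi_l\|_{1+s}\leq C$. So $p_l\in\mathcal P$ if $c_0$ is small.

Let $l'\neq l$. On the ball of radius $b/2$ around $z_l$ we have $p_l-p_{l'}=O(b^{1+s})$ and $\nabla(p_l-p_{l'})\cdot\nabla f\geq c\,c_0b^s$. Since $1-2/m\neq0$, \eqref{limit} gives $|\Ds_{p_l}f-\Ds_{p_{l'}}f|\geq2c_1b^s$ there, for some $c_1>0$ and large $n$. Under each $p_l$, all these smaller balls contain a sample point with probability at least $1-M\exp(-cnb^m)$, which tends to one. In that case at most one index $l$ satisfies
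\[
\max_i|Y_i-\Ds_{p_l}f(x_i)|<c_1b^s.
\]
Consider the test that returns the first such index, or $1$ if there is none. The Kullback--Leibler divergence of $p_l^{\otimes n}$ from $p_0^{\otimes n}$ is at most $n\int(p_l-p_0)^2/p_0\leq Cc_0^2\log n$. By Fano's inequality \cite[Chapter 2]{tsybakov}, every test errs under some $p_l$ with probability at least
\[
1-\frac{Cc_0^2\log n+\log2}{\log M}.
\]
This exceeds $3/4$ for small $c_0$ and large $n$. Under that $p_l$, the maximal error of $Y$ is at least $c_1b^s=c_1r_n(s)$ with probability at least $3/4-o(1)$.
\end{proof}

\section{Conclusion}

SNN graph Laplacians use only neighbor ranks, yet they are accurate to second order, and fixed combinations of them are accurate to any order. For $m\geq3$ they estimate their continuum limit at the minimax rate. For smooth weights the maximal error is now known to leading order. We have not treated the leading term for discontinuous profiles, manifolds with boundary, or eigenpairs. For eigenpairs, the results of \cite{glv} on proximity graphs suggest rates faster than the pointwise ones.

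\section{Appendix}

\subsection{Proof of Proposition \ref{prop:model}}\label{app:model}

{\it Oddness.} We have $D_{-e}(-y,-z)=D_e(y,z)$, and the reflection $u\mapsto-u$ takes $\nu_e$ to $\nu_{-e}$. Hence $\omega_{-e}(-y)=\omega_e(y)$. Since $g_{-e}(-y)=-g_e(y)$, we get $F(-e)=-F(e)$.

\medskip
\noindent{\it Smoothness.} We use the following fact.
\begin{quote}
$(*)$ Let a region, staying in a fixed compact set, be defined by finitely many inequalities $G_l\leq0$, where the $G_l$ are smooth in the point and in a parameter. Suppose that at each point of the region the spatial differentials of those $G_l$ that vanish are linearly independent. Then the integral of a smooth function over the region is smooth in the parameter.
\end{quote}
To see this, take a partition of unity and use the vanishing $G_l$ as some of the local coordinates. The domain of integration then no longer depends on the parameter.

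Let $\lambda$ denote the list of parameters $e$, $x$, frame, $P$, $Q$. By compactness, it is enough to work near one $\lambda_0$ at which $e=0$. By $(*)$, the mass $\nu_e(K(y,r))$ is smooth in $(\lambda,y,r)$ for $r$ near one, and it equals $r^m$ when $e=0$. By the implicit function theorem, the radius $r(\lambda,y)$ of $K_y:=K_y^{\nu_e}$ is smooth. So $K_y=\{R_y\leq0\}$, where
\[
R_y(z):=D_e(y,z)^2-r(\lambda,y)^2
\]
is smooth in $(\lambda,y,z)$ and equals $|z-y|^2-1$ when $e=0$.

Write the integral defining $F$ in polar coordinates $y=t\theta$. By a partition of unity on $[0,3]\times S^{m-1}$, we may localize it near a point $(t_0,\theta_0)$. If $t_0>2$, the sets $K_0$ and $K_y$ are disjoint and the contribution is zero. Two cases remain.

\smallskip
{\it Case $0\leq t_0<2$.} The function $G:=(R_{t\theta}-R_0)/t$ extends smoothly to $t=0$. For $t\geq0$ there is a disjoint decomposition
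\[
K_0\cap K_{t\theta}=\{R_0\leq0,\ G\leq0\}\ \cup\ \{R_{t\theta}\leq0,\ G>0\}.
\]
At $e=0$ we have $G=t-2\theta\cdot z$. Since $t_0<2$, the hyperplane $\{G=0\}$ cuts both unit spheres transversally. By $(*)$, $\omega_e(t\theta)$ is smooth in $(\lambda,t,\theta)$ near $(\lambda_0,t_0,\theta_0)$.

If $\omega_0(t_0\theta_0)\notin\Theta$, the whole integrand is smooth. Otherwise $t_0>0$, and $\partial_t\omega_e(t\theta)\leq-c$ nearby. We can then use $\omega=\omega_e(t\theta)$ as a variable of integration in place of $t$. The integrand becomes $\Phi(\omega)$ times a smooth function of $(\lambda,\omega,\theta)$ with compact support in $(\omega,\theta)$. So its integral is smooth in $\lambda$.

This also proves (b). For small $e$ and $\delta$, the set in (b) lies in a fixed compact annulus inside $\{0<|y|<2\}$, on which $\partial_t\omega_e\leq-c$. For $\delta$ bounded below, (b) is trivial.

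\smallskip
{\it Case $t_0=2$.} Now $K_0\cap K_y$ lies in a small neighborhood of $z=\theta_0$. There we use as coordinates $a:=-R_0(z)$ and the component $w\in\R^{m-1}$ of $z$ orthogonal to $\theta_0$. We have $\partial_aR_y>0$, so locally $K_0=\{a\geq0\}$ and $K_y=\{a\leq H(\lambda,y,w)\}$ with $H$ smooth. A direct computation gives
\[
H(\lambda_0,t\theta_0,w)=2t\sqrt{1-|w|^2}-t^2,
\]
which has a nondegenerate maximum at $w=0$. The Morse lemma with parameters \cite[Lemma C.6.1]{hormander} provides a local change of variables $w\mapsto w'$, smooth in $(\lambda,y)$, such that $H=b(\lambda,y)-|w'|^2$ with $b$ smooth. Therefore
\[
\omega_e(y)=\int_{\{0\leq a\leq b-|w'|^2\}}\varrho(\lambda,y,a,w')\,da\,dw'
\]
for a smooth function $\varrho$. The function $b(\lambda_0,t\theta_0)=2t-t^2$ has derivative $-2$ at $t=2$. So we can use $b$ in place of $t$ in the integral defining $F$. For fixed $(b,\theta)$, the domain in the last display does not depend on $\lambda$. Thus $\omega_e$ has $\lambda$-derivatives of all orders, and they are continuous in $(\lambda,b,\theta)$. Since $\Phi$ is smooth near $0$, we can differentiate under the integral sign any number of times. This proves (a).

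\medskip
\noindent{\it The first derivative.} Put $\beta=\nabla P(0)$. By \eqref{geom}, $\nu_e(K(y,r))=r^m(1+e\beta\cdot y)+O(e^2)$ for $r$ near one. Hence $r(\lambda,y)=1-e\beta\cdot y/m+O(e^2)$. The lens $B_0\cap B_y$ has centroid $y/2$, and the derivative of its volume with respect to either radius is $m\alpha\chi(y)$. So, locally uniformly on $\{0<|y|<2\}$,
\[
\omega_e(y)=\omega_0(y)+e(\beta\cdot y)\big(\tfrac12\omega_0(y)-\chi(y)\big)+O(e^2).
\]
The volume of a lens is homogeneous of degree $m$ in the two radii and the distance between the centers. Euler's identity gives $m\omega_0=2m\chi+y\cdot\nabla\omega_0$. Therefore
\[
\omega_e(y)=\omega_0(v)+O(e^2),\qquad v:=\Big(1+\frac{e\beta\cdot y}{2m}\Big)y,
\]
locally uniformly for $|y|\notin\{0,2\}$. Near $|y|=0$ and $|y|=2$, the values $\omega_e(y)$ and $\omega_0(v)$ differ by $O(e)$ and lie in an interval on which $\Phi$ is Lipschitz. Together with (b), this gives
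\[
\int_U|\Phi(\omega_e(y))-\Phi(\omega_0(v))|\,dy=o(e).
\]
Now change variables from $y$ to $v$. Up to $O(e^2)$, we have $y=(1-\frac e{2m}\beta\cdot v)v$, the Jacobian is $1-\frac{m+1}{2m}e\beta\cdot v$, and the density of $\nu_e$ is $(1+e\beta\cdot v)/\alpha$. We obtain
\[
F(e)=-\frac1\alpha\int\Phi(\omega_0(v))\Big[(\nabla Q(0)\cdot v)\Big(1+\frac{m-2}{2m}\,e\beta\cdot v\Big)+\frac e2\,v\cdot\nabla^2Q(0)v\Big]dv+o(e).
\]
The term without $e$ vanishes by symmetry, and $\int\Phi(\omega_0(v))v_iv_j\,dv=2^{m+2}\kappa\,1_{i=j}$. This proves (c). \qed

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}

Write $K_y=K_y^\nu$, $\omega=\omega^\nu$ and $\tau=\eta^{1/(m+1)}$. Put $g_0(u)=-\nabla f(x)\cdot u$, so that $g=g_0+O(h)$ and $|g(u)|\leq C|u|$.

Partition $U$ into at most $C\tau^{-m}\leq C/\eta$ Borel cells $V$ of diameter at most $\tau$, and pick $y_V\in V$. Let $S_V$ be the set of points of $W$ within $C_0\tau$ of $\partial B_0\cup\partial B_{y_V}$, where $C_0$ is large. Then $\nu(S_V)\leq C\tau$. The function $\phi:=1_U(\Phi(\omega)g-\Phi(\omega_0)g_0)$ is $O(h)$. By Lemma \ref{lem:conc}, outside an event of the stated probability, we have for all $V$
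\begin{equation}\label{events}
\sup_{K\in\cA}|\xi(K)|\leq\delta,\quad|\xi(V)|\leq\delta,\quad\sup_{K\in\cA}|\xi(K\cap S_V)|\leq\delta\sqrt\tau,\quad|\xi(\phi)|\leq Ch\delta.
\end{equation}
Assume \eqref{events} and $\Omega$, and let $y=u_j\in U$. By Lemma \ref{lem:stab} and \eqref{counts}, $|\hat\omega(y)-\omega(y)|\leq6\delta$, and the sets $K_0,\hat K_0,K_y,\hat K_y$ all have radial functions $1+O(\eta)$.

\medskip
\noindent{\it The effect of a random radius.} By \eqref{geom}, the shell $\hat K_y\triangle K_y$ meets the rays from $y$ in intervals whose lengths agree up to a factor $1+O(h)$. So under the normalized restriction of $\nu$ to the shell, the direction $\theta$ of $z-y$ has density $1+O(\eta)$ with respect to the uniform law. A point $z$ of the shell satisfies
\[
|z|^2=1+|y|^2+2y\cdot\theta+O(\eta).
\]
Hence $z\in\hat K_0$ is equivalent to $-\theta\cdot y/|y|\geq|y|/2$, unless the two sides of this inequality are within $C\eta/|y|$ of each other. The exceptional directions have probability $O(\sqrt{\eta/|y|})$. Consequently,
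\[
\nu(\hat K_0\cap\hat K_y)-\nu(\hat K_0\cap K_y)=(\nu(\hat K_y)-1)\big(\chi(y)+O(\sqrt{\eta/|y|})\big).
\]
The same argument, with the centers exchanged, gives
\[
\nu(\hat K_0\cap K_y)-\nu(K_0\cap K_y)=(\nu(\hat K_0)-1)\big(\chi(y)+O(\sqrt{\eta/|y|})\big).
\]
By \eqref{counts}, $\nu(\hat K_z)-1=-\xi(\hat K_z)+O(1/k)$ for $z=0,y$, and $1/k\leq\delta\eta$. Adding the two identities yields
\begin{equation}\label{omegalin}
\hat\omega(y)-\omega(y)=\xi(\hat K_0\cap\hat K_y)-\chi(y)\big(\xi(\hat K_0)+\xi(\hat K_y)\big)+O\big(\delta\sqrt{\eta/|y|}\big).
\end{equation}

\noindent{\it Passing to fixed balls.} For any $z\in U$, put
\[
\Gamma_z:=1_{B_0\cap B_z}-\chi(z)(1_{B_0}+1_{B_z}),\qquad I(z):=\Phi'(\omega_0(z))\,g_0(z)\,\xi(\Gamma_z).
\]
If $z\in V$, the balls $B_z$ and $B_{y_V}$ coincide outside $S_V$. By \eqref{events} and the H\"older continuity of $\chi$, the function $I$ is $O(\delta)$ and oscillates by $O(\delta\sqrt\tau)$ on each cell.

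Likewise, if $y=u_j\in V$, then $\hat K_0$ and $\hat K_y$ coincide with $B_0$ and $B_{y_V}$ outside $S_V$. So the right side of \eqref{omegalin} is $\xi(\Gamma_{y_V})+O(\delta\sqrt{\tau/|y|})$. Both $\hat\omega(y)$ and $\omega(y)$ are within $O(\tau)$ of $\omega_0(y_V)$. The mean value theorem and the bound $|g(y)|\leq C|y|$ now give
\[
\big(\Phi(\hat\omega(y))-\Phi(\omega(y))\big)g(y)=I(y_V)+O(\delta\sqrt\tau).
\]
Since $\hat\nu(V)=|V|/\alpha+O(\eta)$ and $\eta\tau^{-m}=\tau$, summing over the cells gives
\[
\int_U\big(\Phi(\hat\omega)-\Phi(\omega)\big)g\,d\hat\nu=\frac1\alpha\int_UI(z)\,dz+O(\delta\sqrt\tau).
\]
The rest of $\hat T-T(\nu,g)$ is $\xi(1_U\Phi(\omega)g)$, which equals $\xi(\Phi(\omega_0)g_0)+O(h\delta)$ by \eqref{events}. By Fubini's theorem,
\[
\hat T-T(\nu,g)=\xi\Big(\Phi(\omega_0)g_0+\frac1\alpha\int_U\Phi'(\omega_0(z))\,g_0(z)\,\Gamma_z\,dz\Big)+O(\delta\sqrt\tau).
\]
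The term $\chi(z)1_{B_0}$ of $\Gamma_z$ contributes nothing, because $g_0$ is odd. The remaining part of $\Gamma_z(u)$ is $1_{B_u}(z)(1_{B_0}(u)-\chi(z))$, which vanishes for $|z|>2$. By \eqref{def:Psi}, the argument of $\xi$ is therefore $-\nabla f(x)\cdot\Psi$. \qed

\end{document}
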